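# THE COST OF GLOBAL CONVERGENCE WITH AND WITHOUT ABS SCALING

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f:R^n\to R^m$, $m\le n$, be continuously differentiable with Jacobian matrix $A(x)$, and suppose that we have to solve

$$f(x)=0.$$

A minor iteration of a nonlinear ABS algorithm [1] has the form

$$y_{k+1}=y_k-\frac{v_k^Tf(y_k)}{p_k^TA_k^Tv_k}\,p_k ,$$

where $p_k$ is a search vector and $v_k$ is a scaling vector. The Jacobian matrix $A_k$ enters only through $A_k^Tv_k$. In the unscaled algorithms, such as the Huang and implicit LU algorithms, $v_k$ is a coordinate vector, so one row of the Jacobian matrix is used at a time.

Lukšan and Spedicato [8] obtained a globally convergent algorithm by taking $v_k=A_kp_k$ and adding a line search. They state, without proof, that scaling is needed for this purpose. They also regard their algorithm as impractical, because scaling brings a new Jacobian matrix into every minor iteration. This leaves two questions. How cheap can global convergence be made by scaling? Can the same be achieved without it? Both must be understood quantitatively, since $m$ rows taken at one point already allow a damped Newton step.

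For a starting point $x_1$, put $\overline F=\|f(x_1)\|$ and $\mathcal L=\{x:\|f(x)\|\le\overline F\}$. Norms are Euclidean and spectral. We keep two assumptions of [8], together with their labels.

**A2:** $\|A(y)-A(x)\|\le L\|y-x\|$ for all $x,y\in R^n$.

**A3:** $\|A^T(x)v\|\ge\mu\|v\|$ for all $x\in\mathcal L$ and $v\in R^m$, where $\mu>0$.

Assumption A1 of [8], an upper bound $\overline A$ on $\|A(x)\|$ near $\mathcal L$, will not be needed. The difficulty of the global phase is measured by

$$h=L\overline F/\mu^2 .$$

A *query* is a triple $(y,p,v)$, and its answer consists of

$$f(y),\qquad A(y)p,\qquad A^T(y)v .$$

This is the information on which the minor iterations of [8] are built. By automatic differentiation it costs a bounded number of evaluations of $f$ [5]. A *method* is any rule for choosing a query from the previous answers. It is *unscaled* if $v$ is always a coordinate vector. A full Jacobian matrix costs $m$ unscaled queries. Thus the unscaled class contains the basic ABS algorithms with any line search, as well as the Newton, Broyden, Newton–GMRES and nonlinear Kaczmarz methods. A method *halves the residual* when it queries a point with $\|f(y)\|\le\overline F/2$.

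For $h\ge1$, damped Newton and regularized Gauss–Newton methods halve the residual with $O(h)$ Jacobian matrices [11], [12], hence with $O(mh)$ queries. The estimate in [8] gives $O(\overline A^2/\mu^2+h)$ cycles. Bounds for Levenberg–Marquardt methods with iterative inner solvers also depend on $\overline A$ [9]. Lower bounds are known for Gauss–Newton type methods that receive whole linearizations [15], for linear systems with and without transposed products [3], [10], and for related problems of nonconvex minimization [2], [14].

We prove the following results. Here and below, $c$ and $C$ denote positive absolute constants.

1. Under A2 and A3, a scaled algorithm converges to a solution, and does so quadratically. If $L$ is known, its global phase takes
$$O\big(m+\sqrt m\,h^{3/4}+h\big)$$
queries, whatever the condition number. Not knowing $L$ adds $m$ times a logarithmic term (Theorem 1). For $h\le m^{2/3}$, the entire global phase therefore costs no more than a bounded number of Jacobian matrices.

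2. If $n\ge2m$ and $C\le h\le\min\{n/\log n,e^{cm}\}$, every unscaled method, even a randomized one, needs $cmh$ queries in the worst case. This order is exact. Scaling vectors drawn from a set of polynomial size fixed in advance save at most a logarithmic factor (Theorem 2).

3. For square systems satisfying all the assumptions of [8], with $C\log^2n\le h\le n^2$, every deterministic unscaled method needs $cn\sqrt h/\log^4n$ queries in the worst case (Theorem 3). At $h=n^{2/3}$, scaling thus reduces the cost from at least $cn^{4/3}/\log^4n$ to $O(n)$.

Several ingredients are borrowed. The regularized model in Section 2 goes back to Nesterov [11]. The reuse of an old matrix together with a current gradient is analysed in [4] and, for Gram matrices, in [7], which is the closest earlier algorithm. Our inner iteration is a classical one of Chebyshev type. The bound in Theorem 1 comes from shifting the old Gram matrix according to the distance travelled, and then charging that distance to the decrease of the residual. The lower bounds use random hidden directions as in [2] and adversarial orthogonalization as in [10].

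Auxiliary notation is local to each section.

## 2 A scaled algorithm

**Algorithm 1**

Choose $x_1$ and an estimate $M=M_1>0$ of $L$. The value of $M$ is carried from one cycle to the next. Cycle $i$ consists of the following steps.

1. Set $y=x_i$ and $N=0$. Compute $B=A(x_i)$ row by row.

2. Write $f=f(y)$, $r=\|f\|$ and $A=A(y)$; the last matrix is not formed. Stop if $r=0$. Put
$$\lambda=Mr,\qquad \omega=\lambda+M^2\|y-x_i\|^2,\qquad k=\big\lceil\sqrt{12\omega/\lambda}\,\big\rceil .$$
If $N>0$ and $N+k>m$, end the cycle with $x_{i+1}=y$. Otherwise increase $N$ by $k$.

3. If $y=x_i$, put $s=-(B^TB+\lambda I)^{-1}B^Tf$ and $u=f+Bs$, and go to 5.

4. Put $P=2(B^TB+\omega I)$ and $d_0=d_1=0$. For $j=1,\dots,k-1$ compute
$$v_j=j^2f+Ad_j,\qquad d_{j+1}=2d_j-d_{j-1}-4P^{-1}(A^Tv_j+\lambda d_j).$$
Then put
$$s=d_k/k^2,\qquad e=P^{-1}\big(A^T(f+As)+\lambda s\big),\qquad u=f+As-2Be .$$

5. Let $\delta=r^2-\|f+As\|^2-\lambda\|s\|^2$. If
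$$\|u-f\|^2+\|A^Tu\|^2/\lambda\le3\delta \tag{1}$$
and
$$\|f(y+s)\|\le r-\delta/(2r), \tag{2}$$
accept the step and replace $y$ by $y+s$. Otherwise reject it and double $M$. Go to 2.

A pass through steps 2–5 takes $O(k)$ queries, and the values of $k$ used in one cycle add up to at most $\max(m,4)$. A cycle therefore takes $O(m)$ queries. After one bidiagonalization of $B$, each application of $P^{-1}$ costs $O(mn)$ operations, so the arithmetic in a cycle is $O(m^2n)$. Both orders are those of a basic ABS cycle, although step 4 is not an ABS projection.

In the proofs we write

$$H=A^TA+\lambda I,\qquad \|s\|_H^2=s^THs,\qquad s_*=-H^{-1}A^Tf,\qquad \delta_*=\|s_*\|_H^2 .$$

Then $\delta=\delta_*-\|s-s_*\|_H^2$.

**Lemma 1.** *If A2 holds and $M\ge L$, the step is accepted.*

**Proof.** Condition (2) follows from

$$\|f(y+s)\|\le\|f+As\|+\frac M2\|s\|^2\le\frac{r^2+\|f+As\|^2+\lambda\|s\|^2}{2r}.$$

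In step 3 we have $s=s_*$ and $A^Tu=-\lambda s_*$, so the left side of (1) equals $\delta$. It remains to verify (1) after step 4.

Put $\gamma=\omega/\lambda\ge1$. Since $\|A-B\|^2\le\omega-\lambda$, we have

$$H\preceq P\preceq4A^TA+6\omega I\preceq6\gamma H .$$

The operator $P^{-1}H$ is self-adjoint in the $H$-inner product, and its spectrum lies in $[1/(6\gamma),1]$.

Let $T_j$ be the Chebyshev polynomials and put $W_j(t)=(1-T_j(1-2t))/(2t)$. Then $W_0=0$, $W_1=1$ and $W_{j+1}=2+2(1-2t)W_j-W_{j-1}$. Comparison with step 4 gives $d_j=(j^2I-W_j(P^{-1}H))s_*$. Hence

$$s_*-s=R(P^{-1}H)s_*,\qquad R=W_k/k^2 .$$

On the spectrum, $0\le R(t)\le1/(k^2t)\le1/2$, and so $tR^2(t)\le1/(24\gamma)$. As $e=P^{-1}H(s-s_*)$, it follows that

$$\|s\|_H^2\le\delta_*,\qquad \delta\ge\tfrac34\delta_*,\qquad e^TPe\le\frac{\delta_*}{24\gamma}. \tag{3}$$

The definition of $e$ gives $A^Tu=-\lambda s+2(B-A)^TBe+2\omega e$. Therefore

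$$\begin{pmatrix}u-f\\ A^Tu/\sqrt\lambda\end{pmatrix}
=\begin{pmatrix}As\\-\sqrt\lambda\,s\end{pmatrix}
+2\begin{pmatrix}-Be\\ \big((B-A)^TBe+\omega e\big)/\sqrt\lambda\end{pmatrix}.$$

The first term on the right has norm at most $\sqrt{\delta_*}$. The squared norm of the second is at most

$$4\|Be\|^2+4\gamma\big(\|Be\|+\sqrt\omega\,\|e\|\big)^2\le6\gamma\,e^TPe\le\delta_*/4 .$$

Thus the left side of (1) is at most $9\delta_*/4\le3\delta$. □

**Lemma 2.** *Let A3 hold. For every accepted step, the new residual $r_+=\|f(y+s)\|$ satisfies*

$$r-r_+\ge\frac{r}{6(1+Mr/\mu^2)},\qquad M\|s\|^2\le24(r-r_+). \tag{4}$$

**Proof.** By (1) and (2), accepted steps do not increase the residual, so $y\in\mathcal L$. The Cauchy–Schwarz inequality and (1) give

$$\delta_*=-f^TAs_*=(u-f)^TAs_*-(A^Tu)^Ts_*\le\sqrt{3\delta\,\delta_*},$$

so $\delta\ge\delta_*/3$. By A3,

$$\delta_*=f^TAA^T(AA^T+\lambda I)^{-1}f\ge\frac{\mu^2r^2}{\mu^2+\lambda}.$$

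Together with (2), this proves the first inequality. Since $\|s-s_*\|_H^2\le\delta_*$, we also have

$$\lambda\|s\|^2\le4\delta_*\le12\delta\le24r(r-r_+),$$

which is the second. □

**Lemma 3.** *Let A3 hold, and put*

$$\rho=Mr/\mu^2,\qquad \Psi(\rho)=\rho/m+\rho^{3/4}/\sqrt m .$$

*A cycle that contains no rejection and ends with $\rho\ge1$ decreases $\Psi(\rho)$ by at least $1/240$.*

**Proof.** Let $\rho_0>\dots>\rho_J$, $J\ge1$, be the values of $\rho$ in the cycle, and put $\Delta=\rho_0-\rho_J$. By (4), $\rho_j-\rho_{j+1}\ge1/12$. Hence $J+1\le24\Delta$, and the step from $\rho_j$ to $\rho_{j+1}$ satisfies

$$M\|s\|/\mu\le\sqrt{24(\rho_j-\rho_{j+1})}\le17(\rho_j-\rho_{j+1}).$$

Thus $M\|y-x_i\|/\mu\le17\Delta$ throughout the cycle. The value of $k$ computed at $\rho_j$ is consequently at most $5+60\Delta/\sqrt{\rho_j}$.

We claim that $\sum_{j=0}^J\rho_j^{-1/2}\le48\Delta/\sqrt{\rho_0}$. If $\Delta\le\rho_0/2$, each term is at most $\sqrt{2/\rho_0}$, which suffices. If $\Delta>\rho_0/2$, the spacing of the $\rho_j$ bounds the sum by $12\int_0^{\rho_0}t^{-1/2}dt=24\sqrt{\rho_0}$, which suffices again.

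The cycle ends because the sum of all $J+1$ values of $k$ exceeds $m$. Therefore

$$m<120\Delta+2880\Delta^2/\sqrt{\rho_0},$$

and either $\Delta\ge m/240$ or $\Delta\ge\sqrt m\,\rho_0^{1/4}/76$. Since $\Psi$ is concave, it decreases by at least $\Psi'(\rho_0)\Delta\ge1/240$. □

**Theorem 1.** *Let A2 and A3 hold, with $L$ enlarged if necessary so that $L\ge M_1$. Then Algorithm 1 stops at a zero of $f$ or converges to one. For all but finitely many $i$,*

$$\|f(x_{i+1})\|\le\frac{5L}{2\mu^2}\|f(x_i)\|^2. \tag{5}$$

*For $0<\varepsilon\le1/4$, it reaches a point with $\|f\|\le\varepsilon\mu^2/L$ after at most*

$$C\Big(m+\sqrt m\,h^{3/4}+h+m\log\frac L{M_1}+m\log\log\frac1\varepsilon\Big)$$

*queries.*

**Proof.** Put $\Lambda=2+\log_2(L/M_1)$. By Lemma 1, $M<2L$ always holds and $M$ takes at most $\Lambda$ values. In particular, at most $\Lambda$ cycles contain a rejection. We count the other cycles.

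For a given value of $M$, at most $240\Psi(M\overline F/\mu^2)$ of them end with $\rho\ge1$. The values of $M$ form a geometric sequence, so there are at most $C\Psi(h)$ such cycles in all.

For each value of $M$, at most one cycle begins with $\rho\ge1$ and ends with $\rho<1$.

A cycle that begins with $\rho<1$ has $r<\mu^2/M_1$, and by (4) it multiplies $r$ by at most $11/12$. After $C\Lambda$ cycles of this kind, $r\le\mu^2/(5L)$.

The first step of a cycle without rejection is $s_*$. By A3, $\|s_*\|\le r/\mu$ and $\|f+As_*\|\le\lambda r/\mu^2$. Together with A2 and $M<2L$, this gives (5). Once $5Lr/(2\mu^2)\le1/2$, this quantity is at least squared by every cycle without rejection. Multiplying the resulting number of cycles by $O(m)$ gives the stated bound.

Finally, (4) and (5) show that the lengths of the accepted steps have a finite sum, so the iterates converge. □

By (3), the steps considered in Lemma 1 have length at most $(\overline F/M_1)^{1/2}$. Hence A2 is needed only within that distance of $\mathcal L$, and Theorem 1 applies under the assumptions of [8].

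If each cycle is ended after its first pass, Algorithm 1 becomes an unscaled method. By (4), for $M_1=L$ and $h\ge1$ it then halves the residual in $O(mh)$ queries.

## 3 Unscaled methods for underdetermined systems

Let $\mathcal F(m,n,h)$ be the class of systems that satisfy A2 and A3 with $x_1=0$ and $L\overline F/\mu^2\le h$. In this section and the next, $L$, $\mu$ and $\overline F$ are fixed in advance and may be disclosed to the method. We fix a smooth function $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$.

We construct a system whose residual can be reduced only by discovering hidden directions one after another. Each direction is disclosed near a point that depends on a dense combination of the rows of a new random matrix.

Let $\varepsilon>0$ be a small absolute constant and put $\delta=\varepsilon^3$. Rounding the corners of $\min\{t,\max(6\delta-3t,t-1)\}$ gives a smooth function $\psi$ with $|\psi'|\le3$ and

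$$\psi(t)=t\ \ (t\le\delta),\qquad \psi(t)=t-1\ \ (t\ge\tfrac12),$$
$$\psi(t)\le2\delta\ \ (t\le\tfrac12),\qquad \psi(t)\le-\tfrac14\ \ (\tfrac14\le t\le\tfrac12).$$

Put $W(t)=\int_0^t\psi$ and $G(t)=t^2/2-W(t)$. Then $W\ge-1$, $W(1)\le-1/8$ and $|G'|\le2$. Moreover, $G=0$ on $(-\infty,\delta]$.

Let $n\ge2m$, $d=\lfloor m/2\rfloor$ and $D=n-d-m+1\ge n/4$. We split the variables as $x=(\xi,\zeta,\eta)\in R^D\times R^d\times R^{m-1}$. For an integer $T$ with $80\le T\le n/8$, the data of the system are:

- orthonormal vectors $u_1,\dots,u_T\in R^D$;
- a unit vector $w\in R^m$, with an isometry $E$ of $R^{m-1}$ onto $w^\perp$ that depends only on $w$;
- matrices $\Gamma_1,\dots,\Gamma_T\in R^{m\times d}$.

Write $t_j=u_j^T\xi$, $z_j=\Gamma_j^Tw$ and $R_0=10\sqrt T$. Let $\xi_\perp$ be the component of $\xi$ orthogonal to all the $u_j$. Define

$$\varphi_0(\xi)=\tfrac12\|\xi\|^2-\chi(\|\xi\|^2/R_0^2)\sum_jG(t_j),$$

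$$g(\xi)=\xi-\sum_jG'(t_j)u_j=\xi_\perp+\sum_j\psi(t_j)u_j,\qquad \beta=\chi(100\|g\|^2)\,\chi(\|\zeta\|^2).$$

On the open set where $\|g\|<1/4$, which contains the support of $\beta$, no $t_j$ lies in $[1/4,1/2]$. The index

$$k=k(\xi)=\min\{j:t_j<1/4\}$$

is therefore locally constant on this set, and $|t_k|<1/4$. Put

$$f(x)=\Big(\frac T{20}+\varphi_0(\xi)+\frac12\|\zeta\|^2\Big)w+E\eta-\varepsilon\beta\,\Gamma_k\zeta-3\delta\beta\,\chi\big(100\|\zeta/\varepsilon-z_k\|^2\big)\,t_k\,w. \tag{6}$$

The last two terms are omitted where $\beta=0$ or where no such index exists. The mapping $f$ is smooth, and $\overline F=T/20$.

**Lemma 4.** *If $\varepsilon$ is a sufficiently small absolute constant and $\|\Gamma_j\|\le5$ for all $j$, then $f\in\mathcal F(m,n,CT)$.*

**Proof.** The sum $\sum_jG(t_j)$ is at most $2\sqrt T\|\xi\|$ in absolute value. Its gradient has norm at most $2\sqrt T$, and its Hessian has norm at most $4$. Hence the Hessian of $\varphi_0$ is bounded by an absolute constant, and

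$$\varphi_0(\xi)\ge30T\quad\text{for }\|\xi\|\ge R_0. \tag{7}$$

The function $\|g\|^2=\|\xi_\perp\|^2+\sum_j\psi^2(t_j)$ has gradient of norm at most $6\|g\|$. Its Hessian is bounded in terms of $\varepsilon$ alone. It follows that A2 holds with $L$ depending only on $\varepsilon$. It also follows that the last two terms of (6), and their first derivatives, are bounded by $C_1\varepsilon$ and $C_1\varepsilon^2$ respectively, where $C_1$ does not depend on $\varepsilon$. We take $\varepsilon$ so small that the sum of these bounds is below $1/20$.

Let $\varphi=w^Tf$ and $x\in\mathcal L$. Then $|\varphi|\le T/20$, so (7) gives $\|\xi\|<R_0$ and $\nabla\varphi_0=g$. We show that $\|\nabla\varphi\|\ge\delta$.

If $\|g\|\ge1/10$ or $\|\zeta\|\ge1$, then $\|\nabla\varphi\|\ge1/20$. Otherwise $\beta=1$ near $x$. In this case the index $k$ exists, since $t_j>1/2$ for all $j$ would give

$$\varphi=T/20+TW(1)+\tfrac12\|g\|^2+\tfrac12\|\zeta\|^2<-T/20 .$$

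If $\|\zeta-\varepsilon z_k\|\ge\varepsilon/10$, then $\|\nabla_\zeta\varphi\|\ge\varepsilon/10-C_1\varepsilon^2\ge\delta$ for small $\varepsilon$. If $\|\zeta-\varepsilon z_k\|<\varepsilon/10$, the derivative of $\varphi$ along $u_k$ is $\psi(t_k)-3\delta\le-\delta$. This proves the claim.

Now write $v=\alpha w+v_\perp$ with $v_\perp\perp w$. The $\eta$-component of $A^Tv$ has norm $\|v_\perp\|$. The remaining components have norm at least $\delta|\alpha|-\|v_\perp\|$. Thus $\|v\|\le(1+2/\delta)\|A^Tv\|$, and A3 holds with $\mu=\delta/3$. □

**Theorem 2.** *Let $n\ge2m$, $N\ge m$ and $C\le h\le\min\{n/\log n,e^{cm}\}$. Suppose that a randomized method selects a set $\mathcal V$ of at most $N$ vectors before its first query, and takes all its scaling vectors from $\mathcal V$. Then there is $f\in\mathcal F(m,n,h)$ on which, with probability at least $1/2$, the method does not halve the residual within*

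$$c\,h\Big(1+\frac m{\log(2N/m)}\Big)$$

*queries. In particular, unscaled methods need $cmh$ queries. With no restriction on the scaling vectors, the same assertion holds with $ch$ queries.*

**Proof.** Take $T=\lfloor h/C_0\rfloor$ with a large constant $C_0$. Take $q=1+\lfloor c_0m/\log(2N/m)\rfloor$ with a small constant $c_0$, so that $q-1\le d/4$. For unrestricted scaling take $q=1$. The hypotheses allow us to assume that $m$ and $T$ are large.

Choose the data independently. The frame $(u_j)$ and the vector $w$ are uniformly distributed, and the entries of the $\Gamma_j$ are $N(0,1/d)$. Fix the random choices of the method. We use standard concentration bounds for Gaussian vectors, Gaussian matrices and spheres [13].

With probability at least $1-Te^{-d/2}$, all $\|\Gamma_j\|\le5$. For a fixed subspace of dimension at most $m/8$, the distance of $w$ from it is below $1/2$ with probability at most $e^{-c_1m}$, where $c_1>0$ is absolute. If $c_0$ is small, $\mathcal V$ has at most $e^{c_1m/2}$ subsets with fewer than $q$ elements. Hence, except with probability $e^{-c_1m/2}$,

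$$\operatorname{dist}(w,\operatorname{span}V)\ge1/2\quad\text{whenever }V\subset\mathcal V,\ |V|<q. \tag{8}$$

For $q=1$ this holds trivially.

We define an auxiliary run of the method. It has $\lfloor T/80\rfloor$ stages of $q$ queries each. In stage $l$, the answers are computed from (6) with three changes:

- the terms $G(t_j)$ and $G'(t_j)$ with $j\ge l$ are deleted from the definitions of $\varphi_0$ and $g$;
- $k$ is the first $j<l$ with $t_j<1/4$, or $k=l$ if there is none;
- the last term of (6) is deleted when $k=l$.

These answers depend only on $w$, on $u_j$ and $\Gamma_j$ for $j<l$, and on the vectors

$$\Gamma_l\zeta,\qquad \Gamma_lp_\zeta,\qquad \Gamma_l^Tv, \tag{9}$$

where $p_\zeta$ is the $\zeta$-component of $p$. Call a query in stage $l$ *regular* if

(a) $\|\xi\|>2R_0$, or $|t_j|<\delta$ for all $j\ge l$; and

(b) $\|\zeta/\varepsilon-z_l\|>1/5$.

Near a regular query point, the modified mapping coincides with $f$. If all auxiliary queries are regular, the auxiliary run is therefore the true run.

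Consider condition (a). Given the auxiliary run up to a query in stage $l$, and given $u_1,\dots,u_{l-1}$, each $u_j$ with $j\ge l$ is uniform on the unit sphere of a subspace of dimension at least $n/8$. So (a) fails with probability at most $2Te^{-c_2n/T}$, with an absolute $c_2>0$. There are at most $mT$ queries, and $T\le n/(C_0\log n)$. For large $C_0$, the probability of any failure is below $1/10$.

Consider condition (b). Condition on all the data except $\Gamma_l$, and on the vectors (9) from the preceding queries of stage $l$. These are adaptively chosen linear observations of a Gaussian matrix. By induction on their number, the conditional law of $\Gamma_l$ is that of a known matrix plus $\Pi_1\Gamma'\Pi_2$. Here $\Gamma'$ is an independent copy of $\Gamma_l$, $\Pi_1$ projects onto the orthogonal complement of the preceding vectors $v$, and $\Pi_2$ projects onto that of the preceding vectors $\zeta$ and $p_\zeta$.

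Thus $z_l$ is conditionally Gaussian with covariance $\|\Pi_1w\|^2\Pi_2/d$. The rank of $\Pi_2$ is at least $d/2$, and $\|\Pi_1w\|\ge1/2$ under (8). By Anderson's inequality, a ball of given radius has the greatest Gaussian measure when it is centred at the mean. So (b) fails with probability no greater than that of a chi-square variable with $\lceil d/2\rceil$ degrees of freedom being at most $4d/25$. This is at most $e^{-c_3m}$, with an absolute $c_3>0$. Since $T\le e^{cm}$ with $c$ small, the probability of any failure is again below $1/10$.

Consequently, with probability at least $1/2$, we have $f\in\mathcal F(m,n,h)$ and all queries are regular. At a regular query in stage $l$ we have $\varphi_0\ge-(l-1)$. For $\|\xi\|\ge R_0$ this follows from (7). For $\|\xi\|<R_0$ it follows from $\varphi_0=\frac12\|\xi_\perp\|^2+\sum_jW(t_j)$ and (a). Hence

$$\|f\|\ge w^Tf\ge T/20-l>\overline F/2$$

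for all the first $q\lfloor T/80\rfloor$ queries. Averaging over the random choices of the method yields a single system with the required property. □

## 4 Unscaled methods for square systems

The proof of A3 for (6) used the additional variables $\eta$, so square systems require another construction. We first build a short path of well-conditioned matrices that is hard to invert from rows and forward products.

Fix a smooth function $a:R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a matrix function $Q(\tau)$, a *request* is either a vector $y$ or a row index $i$. Its answer is the whole function $Q(\cdot)y$ or $e_i^TQ(\cdot)$, respectively.

**Lemma 5.** *For every large $d$ there are an integer $\ell=2^J$ with $cd/\log^3d\le\ell\le d$ and a unit vector $b\in R^d$ with the following property. Any $\ell-1$ successive requests can be answered, one at a time, so that all answers agree with a smooth function $Q:R\to R^{d\times d}$ for which*

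*(a) $Q(\tau)=I$ for $\tau\le0$, and $Q(\tau)=Q(J)$ for $\tau\ge J$;*

*(b) $\|Q^{-1}\|\le4/3$ and $\|Q\|,\|Q'\|,\|Q''\|\le C$;*

*(c) $Q^{-1}(J)b$ is at distance at least $2/3$ from the span of the requested vectors.*

**Proof.** We first choose a subspace $\mathcal M\subset R^d$ of dimension $2\ell$ such that

$$\|\Pi y\|\le\|y\|/(8J),\qquad y\in\mathcal M, \tag{10}$$

for every projection $\Pi$ onto at most $\ell$ coordinates. Take the range of a standard Gaussian $d\times2\ell$ matrix. By the Gaussian singular value bounds [13] and a union bound, with positive probability its least singular value is at least $\sqrt d/2$ and all its submatrices with $\ell$ rows have norm at most $C\sqrt{\ell\log d}$. This gives (10) for a power of two $\ell$ of order $d/\log^3d$.

For $1\le k<\ell$, let $2^{\nu(k)}$ be the largest power of two dividing $k$. Let $G_k(\tau)$ rotate coordinates $k$ and $k+1$ of $R^\ell$ through the angle $\frac\pi2a(\tau-\nu(k))$. Put

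$$S=G_1G_2\cdots G_{\ell-1}.$$

This matrix is orthogonal, and

$$S(\tau)e_k\in\operatorname{span}(e_1,\dots,e_{k+1})\ \ (k<\ell),\qquad S(0)=I,\qquad S(J)e_\ell=\pm e_1 .$$

For $j\le\tau\le j+1$, the factors with $\nu(k)>j$ equal the identity. The matrix $S$ is then block diagonal with blocks of order $2^{j+1}$, and only one factor varies in each block. Hence $\|S'\|,\|S''\|\le C$.

Choose a unit vector $b=u_1\in\mathcal M$. After request $j$, choose a unit vector $u_{j+1}\in\mathcal M$ orthogonal to $u_1,\dots,u_j$ and to all vectors requested so far. Let $\Pi_k$ project onto the coordinates of the rows named in requests $1,\dots,k-1$. With $U=[u_1,\dots,u_\ell]$, define

$$X=U(S-I)U^T,\qquad Q=I+\sum_{k=1}^\ell(I-\Pi_k)Xu_ku_k^T .$$

The terms with $k>j$ contribute nothing to the answer to request $j$, whichever its type. The terms with $k\le j$ involve only $u_1,\dots,u_{j+1}$. Thus each answer can be given when it is requested.

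Write $Q=I+X-Y$, where $Y=\sum_k\Pi_kXu_ku_k^T$. Index each requested row by the time of its first request. Then $YU$ is the strictly upper triangular part of $\Pi_\ell XU$, regarded as an array of order $\ell$ with some zero rows. Taking this part increases the norm by a factor of at most $J$ (cf. [6]). Indeed, repeated bisection splits it into $J$ pieces, each consisting of submatrices with disjoint rows and columns.

By (10), $\|Y\|\le\|X\|/8\le1/4$, and the same argument bounds $Y'$ and $Y''$. Since $I+X$ is orthogonal, (b) follows, together with $\|Q^{-1}-(I+X)^{-1}\|\le1/3$. Thus $Q^{-1}(J)b$ is within $1/3$ of $\pm u_\ell$, which is orthogonal to every requested vector. This proves (c). Property (a) is immediate. □

We now join $K$ such paths $Q_1,\dots,Q_K$. Let $d=n-2$ and $x=(t,\sigma,z)\in R\times R\times R^d$. Given unit vectors $w_1,\dots,w_K\in R^d$, put

$$Z_1=0,\qquad Z_k^*=Z_k+75Q_k^{-1}(J)b,\qquad Z_{k+1}=Z_k^*+1000w_k .$$

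Write $\chi_r[Z]=\chi(\|z-Z\|^2/r^2)$. Divide the $k$-th interval $4J(k-1)\le t\le4Jk$ into four parts of length $J$. In each part let $\tau\in[0,J]$ be the local time, and let $a=a(\tau)$. Define $Q(t)$, $Z(t)$ and $\rho(t,z)$ as follows.

| Part | $Q(t)$ | $Z(t)$ | $\rho(t,z)$ |
|---|---|---|---|
| 1 | $I$ | $Z_k$ | $(1-a)\chi_{10}[Z_k]+a\chi_{200}[Z_k]$ |
| 2 | $Q_k(\tau)$ | $Z_k+75aQ_k^{-1}(\tau)b$ | $\chi_{200}[Z_k]$ |
| 3 | $Q_k(J)$ | $Z_k^*$ | $(1-a)\chi_{200}[Z_k]+a\chi_{10}[Z_k^*]$ |
| 4 | $Q_k(J-\tau)$ | $Z_k^*+1000aw_k$ | $\chi_{10}[Z(t)]$ |

Extend these functions so that they are independent of $t$ for $t\le0$ and for $t\ge4JK$. They are then smooth. Put

$$f(t,\sigma,z)=\Big(1-\frac t{8JK},\ \ (\sigma+2)^2+2-6\rho,\ \ \rho\,Q(t)(z-Z(t))\Big). \tag{11}$$

**Lemma 6.** *The system (11) belongs to $\mathcal F(n,n,CJ^2K^2)$, and its level set $\mathcal L$ is compact.*

**Proof.** We have $\overline F=1$. On the support of $\rho$, $\|z-Z(t)\|\le500$. The first two derivatives of $Q$, $Z$ and $\rho$ are bounded by absolute constants, so A2 holds with $L=C$.

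The table shows that $\rho=1$ whenever $\|z-Z(t)\|\le10$. At a point of $\mathcal L$, the second component of (11) forces $\rho\ge1/6$. The third then gives $\|z-Z(t)\|\le8$. Thus $\rho=1$ in a neighbourhood of the point, and $3\le(\sigma+2)^2\le5$.

The Jacobian matrix at such a point is block lower triangular. Its diagonal blocks are $-1/(8JK)$, $2(\sigma+2)$ and $Q(t)$, and its remaining blocks are bounded by $C$. Therefore $\|A^{-1}\|\le CJK$. Finally, $t$, $\sigma$ and $z$ are all bounded on $\mathcal L$. □

**Theorem 3.** *Let $C\log^2n\le h\le n^2$ with $n\ge2$. For every deterministic unscaled method there is $f\in\mathcal F(n,n,h)$, which also satisfies assumption A1 of [8], on which the method does not halve the residual within*

$$c\,n\sqrt h/\log^4n$$

*queries.*

**Proof.** The hypotheses allow us to assume that $n$ is large. Take $K=\lfloor c_0\sqrt h/J\rfloor\ge1$, with $c_0$ so small that Lemma 6 gives $f\in\mathcal F(n,n,h)$. Assumption A1 follows from the compactness of $\mathcal L$.

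We construct $f$ while answering $K$ stages of $\lfloor(\ell-1)/3\rfloor$ queries each. At the start of stage $k$, the first $k-1$ intervals have been fixed. We maintain the property that the $z$-components of all earlier query points are farther than $400$ from $Z_k$.

For each query of stage $k$, submit the vectors $z-Z_k$ and $p_z$ as requests about $Q_k$ in Lemma 5. If the row named by $v$ belongs to the last block of (11), submit that row as well. Answer the query as follows.

- If $t$ precedes the $k$-th interval, use the mapping already fixed.
- If $t$ lies in parts 1–3 of the $k$-th interval, use (11) without the term $\chi_{10}[Z_k^*]$. In part 2 we have $Q(t)(z-Z(t))=Q_k(\tau)(z-Z_k)-75ab$. In part 3 this vector is $Q_k(J)(z-Z_k)-75b$. The requests therefore determine the whole answer.
- For larger $t$, use (11) with $\rho\equiv0$.

At the end of the stage, fix $Q_k$, adding dummy requests if necessary. By Lemma 5(c), the $z$-component of every query of this stage is at distance at least $50$ from $Z_k^*$. The same holds for earlier queries, because $\|Z_k^*-Z_k\|\le100$.

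Choose a unit vector $w_k$ such that

$$w_k^T(z-Z_k^*)<\tfrac12\|z-Z_k^*\|$$

for all queries made so far. This is possible because each of the at most $n^2$ conditions excludes at most the fraction $e^{-d/8}$ of the sphere. Every queried $z$ is now at distance at least $25\sqrt3>20$ from the segment $[Z_k^*,Z_{k+1}]$, and at distance at least $500\sqrt3>400$ from $Z_{k+1}$. This restores the required property for the next stage.

These distances show that every cutoff omitted from an answer vanishes in a neighbourhood of the query point. All answers are therefore those of the final system (11).

A point with $\|f\|\le1/2$ must have $t\ge4JK$ and $\rho>0$, hence $\|z-Z_{K+1}\|<20$. None of the $K\lfloor(\ell-1)/3\rfloor$ query points has this property. Since $J\le\log_2n$ and $\ell\ge cn/\log^3n$, the theorem follows. □

## 5 Comparison of the bounds

The term $m$ in Theorem 1 is already necessary for linear systems. We include the classical argument (cf. [10]).

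**Lemma 7.** *For every $h>0$ and every deterministic method, there is a linear system in $\mathcal F(m,n,h)$ whose residual is not halved within $(\lfloor m/2\rfloor-1)/3$ queries.*

**Proof.** Use only $m$ of the variables. With $\ell=\lfloor m/2\rfloor$, put

$$f(x)=Ax-u_1,\qquad A=I+2\sum_{k<\ell}u_{k+1}u_k^T .$$

Each query submits three vectors. Fix a unit vector $u_1$. After the $j$-th submitted vector, choose a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to all vectors submitted so far. This determines the products of the $j$-th vector with $A$ and $A^T$.

The vector $w=\sum_{k\le\ell}(-1/2)^{k-1}u_k$ has $\|w\|^2\le4/3$, and $A^Tw$ is parallel to $u_\ell$. So $w^Tf=-1$ and $\|f\|\ge\sqrt3/2$ at every query point. The matrix $A$ is nonsingular, and A2 holds with arbitrarily small $L$. □

Table 1 collects the bounds. The entries for $n\ge2m$ assume the range of $h$ in Theorem 2, and those for $n=m$ assume the range in Theorem 3.

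| Methods | Systems | Lower bound | Upper bound |
|---|---|---|---|
| unscaled, deterministic or randomized | $n\ge2m$ | $mh$ | $mh$ |
| scaled, deterministic | $n\ge2m$ | $m+h$ | $m+\sqrt m\,h^{3/4}+h$ |
| unscaled, deterministic | $n=m$ | $n\sqrt h/\log^4n$ | $nh$ |
| scaled, deterministic | $n=m$ | $n$ | $n+\sqrt n\,h^{3/4}$ |

Table 1 – queries needed to halve the residual, up to constant factors, when $L$ is known

Algorithm 1 is optimal among deterministic methods for $1\le h\le m^{2/3}$. Within the range of Theorem 2, it is also optimal for $h\ge m^2$, even among randomized methods. In the latter case scaling saves a factor of order $m$. No larger saving is possible, since $m$ unscaled queries simulate any scaled one.

Two gaps remain. For scaled methods with $m^{2/3}<h<m^2$ the bounds do not meet; for underdetermined systems they differ by a factor of order at most $m^{1/4}$. For unscaled methods on square systems, the exact dependence on $h$ is not determined, and Theorem 3 does not cover randomization.

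All the results count queries in exact arithmetic. They bear on running time when a single Jacobian row costs about as much as a product $A^Tv$, as happens when the equations share most of their computation.
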